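# Optimal Control of a Mesoscopic Information Engine by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Panizon's solution for the optimal transport of an overdamped particle under costly measurement. The setting is a harmonic trap of fixed stiffness, moved at discrete times, with Gaussian measurements whose price depends only on the prior and posterior variances. Up to terms fixed by the initial state and the measurements, the mean work is a weighted sum of squared trap displacements from the estimated particle position. The target fixes the sum of these displacements with the same weights. One orthogonal projection therefore gives the feedback law, the value of each measurement, and the decoupling of driving from sensing. The proof needs no Bellman induction and no Riccati equation, and it covers randomized and history-dependent policies. For a thermal initial state, we also recover deadline blindness and the steady-state operating boundaries of the binary and variable-precision sensors.

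---

**Introduction.**

A controller that watches a Brownian particle can turn thermal fluctuations into work [1,2]. The moving harmonic trap is a standard setting in which to ask how much. Optimal protocols are known without feedback [3], after a single observation [4], and under periodic [5] or continuous [6] observation. In control theory, the separation of sensor scheduling from linear-quadratic control goes back to Meier, Peschon and Dressler [7].

Panizon [8] solved the finite-time transport problem in which measurements are priced and chosen by the controller. The main result of that work is that the optimal cost splits into a spatial and an informational part, with a closed-form feedback law common to all sensors. The law has since been tested experimentally [9].

The derivation in [8] has four stages. A backward induction on the Bellman equation gives the splitting. A matrix Riccati recurrence is reduced to a scalar one. That recurrence is rewritten as a Möbius map and linearized, and its solution is inserted into the feedback gain. Mottes and Brenner [10] treat the limit of full relaxation between steps, allowing non-Gaussian sensors. They too solve a nonlinear recurrence, obtained from a quadratic ansatz in the Bellman equation.

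Here we replace these stages by two sums and one orthogonality relation. The denominator that previously emerged from the Riccati recurrence is simply the total weight of the remaining steps. Appendix A contains the entire proof, which uses only elementary properties of conditional expectation. Appendices B and C deduce the consequences for the two sensors of [8].

The results are Panizon's, and our contribution is the proof. Its ingredients also have precedents. Writing the work as bulk dissipation plus an endpoint square is the method of Schmiedl and Seifert [3]. Spreading each surprise over the remaining time is the consumption-smoothing principle behind Hall's martingale theorem [11]. Related arguments solve quadratic problems with a random terminal constraint [12,13], and a close continuous-time analogue in trade execution is solved by Riccati methods in [14]. No result from these works is used below.

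**Model and Belief Formulation.**

The particle has friction coefficient $\gamma$ and moves at temperature $T$ in the potential $U(x,\lambda)=\frac{\kappa}{2}(x-\lambda)^2$. The controller acts at times $k\Delta t$, $k=0,\dots,N$, with $t_f=N\Delta t$. Put $\tau=\gamma/\kappa$, $\alpha=e^{-\Delta t/\tau}$ and $\Sigma_\kappa=k_BT/\kappa$. Between actions,

$$
x_{k+1}=\alpha x_k+(1-\alpha)\lambda_k+\xi_k, \tag{1}
$$

where $\xi_k$ is a centered Gaussian of variance $(1-\alpha^2)\Sigma_\kappa$, independent of the past. Initially $x_0$ is Gaussian with mean $\mu$ and variance $\Sigma$, and the trap is at $\lambda_{-1}=\lambda$.

At step $k$ the controller first measures and then moves the trap to $\lambda_k$. The last position $\lambda_N=\lambda_f$ is prescribed. Let $\mathcal F_k$ be everything the controller knows when it chooses $\lambda_k$, including any random numbers it has drawn, and let $\mathcal F_{-1}$ be trivial. The mean and variance of $x_k$ are denoted $(\mu_k^-,\Sigma_k^-)$ given $\mathcal F_{k-1}$, and $(\mu_k^+,\Sigma_k^+)$ given $\mathcal F_k$. By Eq. (1),

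$$
\begin{aligned}
\mu_{k+1}^-&=\mu_k^++(1-\alpha)(\lambda_k-\mu_k^+),\\
\Sigma_{k+1}^-&=f(\Sigma_k^+),\qquad f(S)=\alpha^2S+(1-\alpha^2)\Sigma_\kappa .
\end{aligned} \tag{2}
$$

A measurement shifts the estimate by the *innovation* $\delta_k=\mu_k^+-\mu_k^-$. The laws of total expectation and total variance give

$$
\mathbb E[\delta_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E\,\delta_k^2=\mathbb E[\Sigma_k^--\Sigma_k^+]. \tag{3}
$$

The sensor reads $x_k$ with an independent Gaussian error. Choosing its setting amounts to choosing $\Sigma_k^+\le\Sigma_k^-$ from a set that depends only on $\Sigma_k^-$, at a price $C_k=C(\Sigma_k^+,\Sigma_k^-)\ge0$. Not measuring is always allowed and is free. A *schedule* is a deterministic sequence of such choices, linked by Eq. (2) and starting from $\Sigma_0^-=\Sigma$.

The work $W_k=U(x_k,\lambda_k)-U(x_k,\lambda_{k-1})$ is affine in $x_k$, so

$$
\mathbb E\,W_k=\frac{\kappa}{2}\,\mathbb E\big[(\lambda_k-\mu_k^+)^2-(\lambda_{k-1}-\mu_k^+)^2\big]. \tag{4}
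$$

We admit every causal policy with $\mathbb E\,\lambda_k^2<\infty$ for all $k$. This is the same as asking that every $W_k$ be integrable, since $(x_k-\lambda_k)^2=2W_k/\kappa+(x_k-\lambda_{k-1})^2$. The optimal cost is

$$
V_N(\mu,\Sigma,\lambda)=\inf\ \mathbb E\sum_{k=0}^N(W_k+C_k).
$$

The horizon and initial state are arbitrary, so $V_n$ is also the cost-to-go with $n=N-k$ steps left.

**The Decoupling Theorem.**

Define

$$
D_n=1+\alpha+n(1-\alpha),\qquad A_n=\frac{\kappa}{2}\Big(1-\frac{1+\alpha}{D_n}\Big), \tag{5}
$$

$$
J_n(\mu,\lambda)=\frac{\kappa}{2}\Big[\frac{1+\alpha}{D_n}(\lambda_f-\mu)^2-(\lambda-\mu)^2\Big]. \tag{6}
$$

**Theorem.** *In the model above, the following statements hold.*

*(i) Every admissible policy satisfies*

$$
\mathbb E\sum_{k=0}^NW_k\ \ge\ J_N(\mu,\lambda)-\mathbb E\sum_{k=0}^NA_{N-k}(\Sigma_k^--\Sigma_k^+). \tag{7}
$$

*Equality holds if and only if, almost surely,*

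$$
\lambda_k=\mu_k^++\frac{\lambda_f-\mu_k^+}{D_{N-k}}\qquad(0\le k<N). \tag{8}
$$

*(ii) The optimal cost is $V_N(\mu,\Sigma,\lambda)=J_N(\mu,\lambda)+g_N(\Sigma)$, where*

$$
g_N(\Sigma)=\inf_{\rm schedules}\ \sum_{k=0}^N\big[C(\Sigma_k^+,\Sigma_k^-)-A_{N-k}(\Sigma_k^--\Sigma_k^+)\big]. \tag{9}
$$

*Any minimizing schedule, combined with Eq. (8), is an optimal policy.*

The Riccati coefficient of [8] can be read off from Eq. (6):

$$
P_n=\partial_\mu^2J_n=-2A_n=-\kappa\,\frac{n(1-\alpha)}{1+\alpha+n(1-\alpha)}.
$$

Since $A_0=0$, we have $g_0=0$. Splitting off the first term of Eq. (9) gives the informational recursion of [8]:

$$
g_n(\Sigma)=\inf_{S}\big[C(S,\Sigma)-A_n(\Sigma-S)+g_{n-1}(f(S))\big]. \tag{10}
$$

The proof (Appendix A) has a direct physical reading. Call $\lambda_k-\mu_k^+$ the *lead* of the trap. The estimate advances in proportion to the lead and dissipates in proportion to its square, so a given distance is covered most cheaply at constant lead. Each measurement revises the distance still to go, and the best response is again a constant change of the lead for the rest of the protocol. An innovation $\delta$ supplies energy $\kappa\delta^2/2$ on average. Correcting for it with $n$ steps left uses up the fraction $(1+\alpha)/D_n$ of that energy, which leaves $A_n\delta^2$.

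**The Continuous-Time Limit.**

As $\Delta t\to0$ at fixed $t=k\Delta t$ and $t_f$, we have $D_{N-k}\to2+(t_f-t)/\tau$. The feedback law becomes

$$
\lambda(t)=\mu(t)+\frac{\tau}{t_f-t+2\tau}\big(\lambda_f-\mu(t)\big).
$$

Without measurements the lead is constant, and $J_N(0,0)\to\kappa\lambda_f^2/(2+t_f/\tau)$. These are the protocol and the minimal work of [3].

**Measurement Policies and Deadline Blindness.**

From here on the particle starts in equilibrium, with $\mu=\lambda=0$ and $\Sigma=\Sigma_\kappa$. No variance then exceeds $\Sigma_\kappa$. The statements of this section are proved in Appendix B.

The *binary sensor* reveals the position exactly at a fixed price $C>0$. For each $n\ge1$ there is a threshold $\Sigma_{th}(n)$ such that measuring is optimal above it and waiting is optimal below it. With $C_{max}=k_BT/2$,

$$
\Sigma_{th}(n)>\Sigma_\kappa\iff n(1-\alpha)(C_{max}-C)<(1+\alpha)C. \tag{11}
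$$

This locates the blind window before the deadline exactly. For $C\ge C_{max}$ it covers the whole protocol.

The *variable-precision sensor* costs $c(1/\Sigma^+-1/\Sigma^-)$, with $c>0$. For each $n\ge1$ there is a target $\Sigma_{opt}(n)\in(0,\Sigma_\kappa]$, independent of the prior, such that the optimal choice is

$$
\Sigma^+=\min\{\Sigma^-,\Sigma_{opt}(n)\}. \tag{12}
$$

The sensor stays off once $A_n\Sigma_\kappa^2\le c$. It is never used if $c\ge c_{max}=(k_BT)^2/(2\kappa)$.

**Macroscopic Profitability.**

Set $\lambda_f=vt_f$ and let $N\to\infty$ at fixed $\Delta t$. Appendix C shows that the optimal net power $-V_N/t_f$ converges to $\mathcal P_{fluct}-\mathcal P_{drag}$. The first term does not depend on $v$, and the second tends to $\gamma v^2$ as $\Delta t\to0$.

For the binary sensor with $0<C<C_{max}$, a periodic schedule attains $\mathcal P_{fluct}$. Its period in steps is a positive integer obtained by rounding

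$$
N^*=\frac{1+\mathcal W_{-1}\big(-e^{-1}(1-C/C_{max})\big)}{2\ln\alpha} \tag{13}
$$

up or down, where $\mathcal W_{-1}$ is the lower real branch of the Lambert function.

For the variable-precision sensor with $0<c<c_{max}$, a constant posterior variance attains $\mathcal P_{fluct}$. As $\Delta t\to0$ this variance tends to $s\Sigma_\kappa$, where $s$ is the unique root in $(0,1)$ of

$$
\frac{s^3}{2-s}=\frac{c}{c_{max}}. \tag{14}
$$

Let $v_{max}=\sqrt{\kappa k_BT}/\gamma$ and $\nu=(v/v_{max})^2$, and take $\Delta t\to0$ after $N\to\infty$. For $0<\nu<1$, the net power is positive exactly when the price is below the corresponding envelope:

$$
C_{env}=C_{max}(1-\nu+\nu\ln\nu), \tag{15}
$$

$$
c_{env}=c_{max}\frac{s_*^3}{2-s_*},\qquad s_*=\frac{4-\nu-\sqrt{\nu^2+8\nu}}{4}. \tag{16}
$$

For $\nu\ge1$ neither sensor yields positive net power.

**Conclusion.**

The decoupling theorem of [8] follows from Pythagoras' theorem, because the work and the endpoint constraint carry the same weights. The argument also gives the exact excess work of any suboptimal driving, Eq. (A6).

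Part (i) uses only the update of the mean in Eq. (2), together with Eqs. (3) and (4). It therefore holds for non-Gaussian sensors as well. Gaussian measurements are needed only in part (ii), where they allow the variances to be planned in advance.

## A. Proof of the Decoupling Theorem

Fix any admissible policy. Define leads and weights by

$$
\begin{aligned}
u_k&=\lambda_k-\mu_k^+, & w_k&=1-\alpha\quad(k<N),\\
u_N&=(\lambda_f-\mu_N^+)/(1+\alpha), & w_N&=1+\alpha .
\end{aligned}
$$

Then $w_k+\dots+w_N=D_{N-k}$. Write $\langle a,b\rangle=\mathbb E\sum_{k=0}^Nw_ka_kb_k$ and $\|a\|^2=\langle a,a\rangle$.

### Work and Distance

By Eq. (2), the difference $\lambda_{k-1}-\mu_k^+$ equals $\alpha u_{k-1}-\delta_k$ for $k\ge1$. For $k=0$ it equals $(\lambda-\mu)-\delta_0$. In both cases the two terms are orthogonal by Eq. (3). Summing Eq. (4) therefore gives $\mathbb E\,u_k^2$ the coefficient $1-\alpha^2$ for $k<N$, and $(1+\alpha)^2$ for $k=N$:

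$$
\frac2\kappa\,\mathbb E\sum_kW_k=(1+\alpha)\|u\|^2-(\lambda-\mu)^2-\sum_k\mathbb E\,\delta_k^2. \tag{A1}
$$

The estimate moves by $\delta_j$ at measurement $j$, and by $w_ju_j$ during the relaxation that follows. Hence, for $0\le k\le N$,

$$
\sum_{j<k}w_ju_j+(\lambda_f-\mu_k^+)=Z_k,\qquad Z_k:=\lambda_f-\mu-\sum_{j\le k}\delta_j. \tag{A2}
$$

### The Projection

Divide each term of $Z_k$ by the weight that remains when that term becomes known:

$$
m_k=\frac{\lambda_f-\mu}{D_N}-\sum_{j\le k}\frac{\delta_j}{D_{N-j}}. \tag{A3}
$$

Since $w_j+\dots+w_{k-1}+D_{N-k}=D_{N-j}$, collecting terms gives

$$
\sum_{j<k}w_jm_j+D_{N-k}\,m_k=Z_k\qquad(0\le k\le N). \tag{A4}
$$

At $k=N$, Eqs. (A2) and (A4) read $\sum_jw_ju_j=Z_N=\sum_jw_jm_j$. By Eq. (3), $m_k=\mathbb E[m_N\mid\mathcal F_k]$. As $u_k$ and $m_k$ are $\mathcal F_k$-measurable, it follows that

$$
\langle u,m\rangle=\mathbb E[Z_Nm_N]=\langle m,m\rangle .
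$$

Thus $u-m$ is orthogonal to $m$. The innovations are centered and mutually orthogonal, so

$$
\|u\|^2-\|u-m\|^2=\mathbb E[Z_Nm_N]=\frac{(\lambda_f-\mu)^2}{D_N}+\sum_k\frac{\mathbb E\,\delta_k^2}{D_{N-k}}. \tag{A5}
$$

Substituting into Eq. (A1),

$$
\boxed{\ \mathbb E\sum_kW_k=J_N(\mu,\lambda)-\sum_kA_{N-k}\,\mathbb E\,\delta_k^2+\frac{\kappa(1+\alpha)}{2}\|u-m\|^2.\ } \tag{A6}
$$

### Feedback Law and Decoupling

Equations (A6) and (3) give the bound (7), with equality exactly when $u=m$ almost surely. The law (8) says that $\lambda_f-\mu_k^+=D_{N-k}u_k$ for all $k$, the case $k=N$ holding by definition. By Eq. (A2), this says that $u$ solves the triangular system (A4), whose only solution is $m$. This proves (i).

Now add $\mathbb E\sum_kC_k$ to both sides of Eq. (7). In each realization of any policy the variances form a schedule, so the total cost is at least $J_N+g_N$. Conversely, any schedule combined with the linear law (8) is admissible, and its cost is exactly $J_N$ plus its sum in Eq. (9). This proves (ii). ∎

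## B. Measurement Policies

We use that $A_n$ increases strictly from $0$ toward $\kappa/2$.

### The Binary Sensor

With $n\ge1$ steps left there are finitely many on/off sequences, and the cost of each is affine in the current variance. The slope is $-\alpha^{2j}A_{n-j}$ if the first measurement comes after $j$ steps, and zero if there is none. Measuring at once gives the strictly most negative slope.

The best cost of measuring now minus the best cost of waiting is therefore continuous and strictly decreasing in the variance. It equals $C$ at zero variance and tends to $-\infty$. Its unique zero is $\Sigma_{th}(n)$.

If $A_n\Sigma_\kappa<C$ and the current variance is at most $\Sigma_\kappa$, every remaining measurement adds a positive term to Eq. (9). None is made, and $\Sigma_{th}(n)>\Sigma_\kappa$.

If $A_n\Sigma_\kappa\ge C$, start from variance $\Sigma_\kappa$. A single immediate measurement is at least as good as none. Any schedule that first measures later can be shifted earlier so that it starts now. The shift preserves all variance reductions, because $f(\Sigma_\kappa)=\Sigma_\kappa$, and it increases their coefficients $A$. Hence $\Sigma_{th}(n)\le\Sigma_\kappa$.

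Inserting $A_n\Sigma_\kappa=C_{max}\,n(1-\alpha)/D_n$ gives Eq. (11).

### The Variable-Precision Sensor

Put $\phi_n(S)=c/S+A_nS$ and $G_n=g_n+\phi_n$, on the interval $(0,\Sigma_\kappa]$. Equation (10) becomes

$$
G_n(\Sigma)=\inf_{0<S\le\Sigma}H_n(S),\qquad H_n=(\phi_n-\phi_{n-1}\circ f)+G_{n-1}\circ f .
$$

The term in parentheses has second derivative $2c/S^3-2c\alpha^4/f(S)^3$, which is positive because $f(S)\ge S$.

Suppose $G_{n-1}$ is convex and continuous, as $G_0=c/S$ is. Then $H_n$ is strictly convex and continuous, and it diverges as $S\to0$. It has a unique minimizer $\Sigma_{opt}(n)$, and $G_n(\Sigma)=H_n(\min\{\Sigma,\Sigma_{opt}(n)\})$ is again convex and continuous. This proves Eq. (12) for all $n\ge1$.

A measurement with $\Sigma^+<\Sigma^-$ contributes $(\Sigma^--\Sigma^+)\,[\,c/(\Sigma^+\Sigma^-)-A_n]$ to Eq. (9). Once $A_n\Sigma_\kappa^2\le c$, this and all later contributions are positive, so the sensor stays off. For $c\ge c_{max}=\kappa\Sigma_\kappa^2/2$ the condition holds for every $n$.

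## C. Steady-State Power

From Eq. (6),

$$
\mathcal P_{drag}:=\lim_{N\to\infty}\frac{J_N(0,0)}{t_f}=\frac{\kappa}{2}\,\frac{1+\alpha}{1-\alpha}\,v^2\Delta t ,
$$

which tends to $\gamma v^2$ as $\Delta t\to0$.

It remains to find $\mathcal P_{fluct}:=-\lim_{N\to\infty} g_N(\Sigma_\kappa)/t_f$. Variance reductions are at most $\Sigma_\kappa$, and $\sum_{n\le N}(\kappa/2-A_n)=O(\ln N)$. Replacing every $A_n$ by $\kappa/2$ thus changes the sum in Eq. (9) by $O(\ln N)$, uniformly over schedules. We make this replacement, which does not affect the limit.

### The Binary Sensor

A measurement made a time $t$ after the previous one earns

$$
b(t)=C_{max}(1-e^{-2t/\tau})-C .
$$

For $0<C<C_{max}$, the function $tb'-b$ decreases strictly from $C$ to $C-C_{max}<0$. So $b(t)/t$ rises to a single positive peak and then decreases to zero.

Let $\rho>0$ be the maximum of $b(t)/t$ over positive multiples of $\Delta t$. Every schedule earns at most $C_{max}+\rho t_f$, and repeating the maximizing interval earns $\rho t_f-O(1)$. Hence $\mathcal P_{fluct}=\rho$, and the best interval is a grid point adjacent to the peak.

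With $y=2t/\tau$, the peak condition $tb'=b$ and the peak value are

$$
\frac{C}{C_{max}}=1-(1+y)e^{-y},\qquad \frac{b(t)}{t}=\gamma v_{max}^2e^{-y}.
$$

Solving the first equation for $y>0$ and using $N^*=-y/(2\ln\alpha)$ gives Eq. (13). As $\Delta t\to0$, $\rho$ tends to the peak value, which exceeds $\gamma v^2$ exactly when $e^{-y}>\nu$. Since $C$ increases with $y$, this gives Eq. (15).

### The Variable-Precision Sensor

Put $\phi(S)=c/S+\kappa S/2$ and $p=\phi\circ f-\phi$. The cost of a schedule regroups as

$$
\phi(\Sigma_N^+)-\phi(\Sigma_\kappa)-\sum_{k<N}p(\Sigma_k^+).
$$

Here $\phi\ge0$, and every constant posterior variance in $(0,\Sigma_\kappa]$ is feasible. Hence $\mathcal P_{fluct}=\max p/\Delta t$, and a constant variance attains it.

With $s=S/\Sigma_\kappa$ and $\epsilon=c/c_{max}\in(0,1)$,

$$
p=C_{max}(1-\alpha^2)(1-s)\Big[1-\frac{\epsilon}{s(\alpha^2s+1-\alpha^2)}\Big].
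$$

This is negative for $s<\epsilon$ and zero at $s=1$, so its maximum lies in $[\epsilon,1]$. On that interval, as $\Delta t\to0$,

$$
p/\Delta t\ \to\ \gamma v_{max}^2\,(1-s)(1-\epsilon/s^2)
$$

uniformly. The derivative of the limit is proportional to $\epsilon(2-s)/s^3-1$, which is strictly decreasing. The limit therefore has a unique maximizer, the root of Eq. (14), and the discrete maximizers converge to it.

The maximum equals $2\gamma v_{max}^2(1-s)^2/(2-s)$. It decreases from $\gamma v_{max}^2$ to zero as $s$ goes from $0$ to $1$, that is, as $c$ goes from $0$ to $c_{max}$. It equals $\gamma v^2$ when $2(1-s)^2=\nu(2-s)$, and the root of this equation in $(0,1)$ is $s_*$. This gives Eq. (16).
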